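\documentclass[aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Absorption times and phase boundaries in crowd dynamics of resource allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $gN$ agents competing for the $N$ sites of a graph. Lone agents stay where they are. Agents on crowded sites act in parallel, each waiting with probability $p\in(0,1)$ and otherwise jumping to a random neighbor. At unit density, on every connected regular graph, we bound the worst-case mean time to reach the optimal allocation from both sides by the partition function of a pinned Gaussian field. At fixed $p$ the bounds hold up to factors polynomial in $N$, and their two fugacities agree to first order in $1-p$. On $\Zd$ we prove that an active phase exists below unit density for all $d\ge1$ and $p\in(0,1)$. The transition reported on the chain at $g=1$, $p\simeq0.43$ therefore disappears in the infinite system. In the limit $p\to1$ we locate the phase boundary, with its exact leading constant for $d\ge2$ and with an essential singularity of exponent $-4/(1-p)$ for $d=1$. In the same limit, for $d\ge2$, we obtain the exponential rate of the absorption time across the active phase up to unit density.
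\end{abstract}

\maketitle

\section{Introduction}

\noindent How long does a crowd of identical individuals, acting at the same time and without communicating, take to share out a set of resources? The Kolkata Paise Restaurant problem~\cite{KPR} is a simple setting for this question. Ghosh, De Martino, Chatterjee, Marsili and Chakrabarti~\cite{Ghosh} turned it into a particle system on a graph, in which agents on crowded sites wait with probability $p$ and otherwise jump. They found a transition from a frozen to an active phase at a density $g_c$, with exponents close to those of fixed-energy sandpiles~\cite{Manna,VDMZ}. They also observed a faster-is-slower effect: more patient agents can reach the optimal allocation sooner.

Their analytical treatment concerns the complete graph, where it gives $g_c=(1+p)/2$ and suggests an exponentially long absorption time in the active phase. The lattice phase diagram was obtained numerically. On the chain it has a surprising feature. The phase boundary reaches $g=1$ at $p\simeq0.43$, so that moderately patient agents appear able to coordinate at every feasible density.

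Rigorous results exist for related models. The case $p=0$ is known as the dispersion process, and has been analyzed on the complete graph and from a point source~\cite{Cooper,FP,DMP}. Much more is known for activated random walks (ARW) and the stochastic sandpile, which are abelian: their outcome does not depend on the order of the moves~\cite{RS,Rolla}. Both have an active phase below unit density in every dimension, with exponentially long stabilization times on tori~\cite{HRR,AFG,CFT}. The closest work to ours is that of Kaufman and Meisel~\cite{KM} on ARW at large sleep rate. They found the first-order term of the critical density for $d\ge3$, and lower bounds on it for $d=1,2$. These arguments rely on the abelian property. The parallel crowd dynamics lacks it, because the way a site empties depends on how many agents happen to be there together.

In this paper we relate the absorption time of the crowd dynamics to an equilibrium problem, the pinning of a Gaussian field. We enclose the dynamics between two abelian models which become close as $p\to1$. For each of them we compute exactly the probability of ending with no empty site, and we extend this to lower densities by a differential inequality. This gives the absorption time at unit density on regular graphs and, as $p\to1$, the phase boundary in every dimension and the lifetime of the active state for $d\ge2$. To our knowledge the exponential rate of this lifetime had not been identified on a finite-dimensional lattice, even for the abelian models.

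Several tools are borrowed. We use the stack representation and the least action principle~\cite{DF,BL}, cycle counting in the spirit of Wilson's algorithm~\cite{Wilson}, the weak and strong stabilizations of Stauffer and Taggi~\cite{ST} as developed in Ref.~\cite{KM}, and the exact sampling idea of Levine and Liang~\cite{LL}. A comparison of the abelian stochastic sandpile with a variant of ARW appears in Ref.~\cite{CFT}.

Sec.~\ref{sec:model} defines the models and Sec.~\ref{sec:res} states the results. The proofs are in Sec.~\ref{sec:ana}, and Sec.~\ref{sec:sum} discusses what remains open.

\section{The models}
\label{sec:model}

\noindent Agents occupy the sites of a connected regular graph. At each time step, every agent on a site with $n$ agents jumps with probability $v(n)$ to a uniformly chosen neighbor. All choices are independent and simultaneous. We take $v(1)=0$ and $0<v(2)\le v(3)\le\cdots$. The two rules of Ref.~\cite{Ghosh} are
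\begin{itemize}
\item[(A)] $v(n)=1-1/n$;
\item[(B)] $v(n)=q=1-p$ for $n\ge2$, where we always assume $0<p<1$.
\end{itemize}

A site that starts with $n\ge2$ agents and receives no others ends with zero or one agent. Let $r(n)$ be the probability that it ends empty, and put
\begin{equation}
r_-=\inf_{n\ge2}r(n),\quad r_+=\sup_{n\ge2}r(n),\quad
\beta=r_-(1-r_+),\quad z_-=\frac{\beta}{1+\beta},\quad z_+=\frac{r_+}{1-r_+}.
\end{equation}
We call a rule \emph{admissible} if $0<r_-\le r_+<1$. We check in Sec.~\ref{sec:comp} that both rules above are admissible, and that for model B
\begin{equation}
\label{eq:z}
z_\pm=q/2+O(q^2)\qquad(q\to0).
\end{equation}

On a graph with $N$ sites and at most $N$ agents, the \emph{absorption time} $T$ is the first time at which no site is crowded. The total number $M$ of jumps satisfies
\begin{equation}
\label{eq:MT}
T\ge M/N,\qquad \E T\le \E M/v(2).
\end{equation}

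We consider two lattice settings. On $\Zd$ the initial occupation numbers are independent Poisson variables of mean $g$. On the torus of side $L$, with $N=L^d$, we place $\lfloor gN\rfloor$ agents independently and uniformly. A density $g\in(0,1)$ is called
\begin{itemize}
\item \emph{frozen} if on $\Zd$ almost surely every site sends out finitely many agents, and on the torus $\E T=O(N^3)$;
\item \emph{active} if on $\Zd$ almost surely every site sends out infinitely many agents, and on the torus $\Prob(T\ge e^{cN})\to1$ for some $c>0$.
\end{itemize}
Monotonicity in $g$ is not known, so we use two thresholds $g_-\le g_+$. The first is the largest number such that all of $(0,g_-)$ is frozen. The second is the smallest such that all of $(g_+,1)$ is active.

\section{Results}
\label{sec:res}

\subsection{Unit density}

\noindent Fix a site $o$ of a finite graph. Let $G^o$ be the Green function of simple random walk killed at $o$, and $G^o_C$ its restriction to a set $C$. Define
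\begin{equation}
\label{eq:Z}
Z(z)=\sum_{C\not\ni o}\frac{z^{|C|}}{\det G^o_C},
\end{equation}
where the empty set contributes $1$. Since $(2\pi)^{-|C|}/\det G^o_C$ is the density at zero on $C$ of a two-component Gaussian free field, $Z$ is the partition function of that field with $\delta$-pinning~\cite{BV}. Let $T_{\max}$ be the maximum of $\E T$ over all initial positions of $N$ agents.

\begin{theorem}
\label{th:unit}
There is an absolute constant $c_0$ such that, for every admissible rule and every connected regular graph with $N\ge2$ sites,
\begin{equation}
\label{eq:unit}
\frac{Z(z_-)}{8N^2}\le T_{\max}\le \frac{c_0(1+z_+)}{v(2)}\,N^3Z(z_+).
\end{equation}
In particular, consider model B on a ring with $q\ln N\to a\in(0,\infty)$. If $a<4$, then $T_{\max}=O(N^3\ln N)$. If $a>4$, then $\ln T_{\max}=N^{1-4/a+o(1)}$.
\end{theorem}

A finite ring thus has a sharp crossover in $p$, but its location $1-p\simeq4/\ln N$ drifts slowly to $p=1$.

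\subsection{Phase boundary}

\noindent For $d\ge3$ let $G_d$ be the expected number of visits of simple random walk on $\Zd$ to its starting point, counting time zero. Put
\begin{equation}
F=\frac{q}{2G_d}\quad(d\ge3),\qquad F=\frac{\pi q}{2\ln(1/q)}\quad(d=2).
\end{equation}

\begin{theorem}
\label{th:boundary}
For every admissible rule and every $d\ge1$ we have $0<g_-\le g_+<1$. For model B, as $p\to1$, both thresholds satisfy
\begin{equation}
1-g_\pm=(1+o(1))F\quad(d\ge2),\qquad
\ln(1-g_\pm)=-\frac4q+O\Big(\ln\frac1q\Big)\quad(d=1).
\end{equation}
\end{theorem}

In particular the value $g_c=1$, reported in Ref.~\cite{Ghosh} for model A on the chain and implied by its phase diagram for model B with $p>0.43$, is not exact.

\subsection{Lifetime of the active state}

\begin{theorem}
\label{th:life}
Consider model B with $d\ge2$. Fix $s\in[0,1)$ and $\delta>0$, and let $g=1-sF$. For every $p$ sufficiently close to $1$, the absorption time on the torus satisfies
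\begin{equation}
\lim_{L\to\infty}\Prob\left(\Big|\frac{\ln T}{FN}-(1-s+s\ln s)\Big|\le\delta\right)=1,
\end{equation}
with the convention $0\ln0=0$.
\end{theorem}

The rate is the cost for a Poisson variable of mean $FN$ to take the value $sFN$. Heuristically, the dynamics leaves empty sites at density $F$, and absorption has to wait for a fluctuation that brings this density down to $1-g$.

\section{Analytical treatment of the models}
\label{sec:ana}

\noindent We write $P$ for the random walk kernel. We use the standard estimates for return probabilities, Green functions and effective resistances~\cite{Lawler,LP}. In statements about $p\to1$, the limit $L\to\infty$ is taken first.

\subsection{Two abelian bounds}
\label{sec:comp}

\noindent We first check admissibility. In model A, the probabilities of passing in one step from $n$ agents to $0$ and to $1$ have ratio $1-1/n$. Hence $1/3\le r(n)\le1/2$.

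In model B put $\lambda=-\ln p$. The departure times can be written as $\lceil E_i/\lambda\rceil$, with $E_1,\dots,E_n$ independent exponentials of mean one. The site ends empty exactly when the two largest departure times coincide. The second largest $E_i$ is the sum of an exponential of rate $2$ and an independent variable. Its distance $D$ to the next multiple of $\lambda$ therefore has a density between $p^2/\lambda$ and $p^{-2}/\lambda$ on $(0,\lambda)$. The gap to the largest $E_i$ is an independent exponential of mean one, so $r(n)=\E(1-e^{-D})$. Thus
\[
p^2(1-q/\lambda)\le r(n)\le\min\{q,\ p^{-2}(1-q/\lambda)\}.
\]
Since $1-q/\lambda=q/2+O(q^2)$, this gives admissibility and Eq.~(\ref{eq:z}).

Give each site a stack of independent arrows pointing to uniformly chosen neighbors. The $j$th agent to leave a site follows its $j$th arrow. Some sites may be declared \emph{sinks}, and agents reaching them are \emph{lost}. We write $V$ for the set of the other sites and restrict $P$ to $V$. For a vector $w$, let $\mathrm{in}_w(x)$ count the arrows pointing to $x$ among the first $w(x')$ arrows of all sites $x'$.

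A \emph{network} is specified by bits $\sigma_x(m)\in\{0,1\}$, with $\sigma_x(0)=0$. A site that has received $m$ agents, including its initial ones, keeps $\sigma_x(m)$ of them and sends out the rest. Given an initial configuration $\eta$, the \emph{odometer} $u$ is the least solution, possibly infinite, of
\begin{equation}
\label{eq:odo}
u(x)=m_u(x)-\sigma_x(m_u(x)),\qquad m_u=\eta+\mathrm{in}_u .
\end{equation}
We write $|u|=\sum_xu(x)$. The map $m\mapsto m-\sigma_x(m)$ is nondecreasing, which gives the usual abelian properties~\cite{DF,BL}:
\begin{itemize}
\item[(i)] $u$ is reached by performing the required jumps in any order;
\item[(ii)] $u\le w$ whenever $w\ge m_w-\sigma(m_w)$;
\item[(iii)] $u$ increases when agents are added, bits are lowered or sinks are removed. On $\Zd$ it is the increasing limit of the odometers of boxes surrounded by sinks.
\end{itemize}
In particular we may relax a network in stages, first treating some bits as equal to $1$. A stage reveals only the arrows it uses and the bits it consults.

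In the \emph{upper network} the bits $\sigma_x(m)$, $m\ge1$, are independent and vanish with probability $r_+$. This is ARW with sleep rate $1/z_+$. In the \emph{lower network} $\sigma_x(1)=1$, and $(\sigma_x(m))_{m\ge2}$ is the stationary Markov chain that goes from $1$ to $0$ with probability $\beta$ and from $0$ to $1$ with probability one. In each network the bits are independent across sites, and independent of $\eta$ and of the arrows.

\begin{lemma}
\label{lem:comp}
The crowd dynamics can be coupled with the two networks so that the total number of departures from each site $x$ lies between their odometers $u^-(x)$ and $u^+(x)$.
\end{lemma}

\begin{proof}
Take independent uniform variables $U_x(m)$ on $(0,1)$. Call the number of agents that a site has received its count. Suppose that the count of $x$ takes a new value $m$, with $n\ge2$ agents present. Sample the whole future that the site would have without further arrivals, in such a way that it ends empty exactly when $U_x(m)\le r(n)$. Follow this trajectory until the count changes. Each $U_x(m)$ is used at most once, so the resulting process is the crowd dynamics.

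If a site is empty at count $m\ge1$, then $U_x(m)\le r_+$. Define $\sigma^+_x(m)=\mathbf 1\{U_x(m)>r_+\}$. The departures from a site with count $m$ then never exceed $m-\sigma_x^+(m)$, and the upper bound follows by induction on time.

Suppose next that a site holds exactly one agent at count $m\ge2$. Either it was crowded when the count became $m$, and then $U_x(m)>r_-$, or it was empty at count $m-1$, and then $U_x(m-1)\le r_+$. Both are impossible on the event
\[
\mathcal E_m=\{U_x(m)\le r_-,\ U_x(m-1)>r_+\}.
\]
We construct the lower bits recursively, using extra randomness, so that $\sigma_x^-(m)=0$ only on $\mathcal E_m$. The event $U_x(m-1)>r_+$ is independent of the bits up to $m-2$, and it forces $\sigma^-_x(m-1)=1$. Hence, given any history of bits ending with $\sigma_x^-(m-1)=1$, the event $\mathcal E_m$ has probability at least $\beta$. We thin it to probability exactly $\beta$, or to $\beta/(1+\beta)$ when $m=2$. This produces the required chain.

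Almost surely, a site with finite final count $m$ ends with at most $\sigma^-_x(m)$ agents, and a site with infinite count has infinitely many departures. The lower bound follows from (ii).
\end{proof}

On $\Zd$, if one site sends out infinitely many agents then almost surely so do its neighbors, and hence all sites. By ergodicity this event has probability $0$ or $1$. The remark applies to the crowd dynamics and to the networks.

\subsection{An exact formula for full occupation}
\label{sec:exact}

\noindent This subsection and the next use the following setting. The set $V$ is finite. Each site of a subset $W$ starts with one agent. Its bits $\sigma_x(j)$ are now indexed by the number $j\ge0$ of further arrivals, and form a stationary copy of the upper or the lower chain. Sites outside $W$ start with at most one agent, and always keep one once they have one. We write $B$ for the set of initially empty sites.

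Let $(\pi_0,\pi_1)$ be the stationary law of the chain, $\alpha=\pi_0/\pi_1$, and $\theta$ its second eigenvalue. Then $(\alpha,\theta)=(z_+,0)$ for the upper chain and $(\beta,-\beta)$ for the lower one. Accordingly $z=\alpha/(1-\theta)$ equals $z_+$ or $z_-$. In both cases every transition into $0$ has probability at most $\alpha$.

Fix $\zeta\in(0,1]$ such that $\zeta P$ has spectral radius less than one. An infinite odometer can occur only if $\zeta<1$, and then has weight $\zeta^{|u|}=0$. Put
\[
G=(\Id-\zeta P)^{-1},\qquad Z_W=\sum_{C\subset W}z^{|C|}/\det G_C .
\]
For $C=\{x_1,\dots,x_k\}$, successive Schur complements give
\begin{equation}
\label{eq:chain}
\det G_C=\prod_{i=1}^kG^{(i)}(x_i,x_i),
\end{equation}
where $G^{(i)}$ is the Green function with additional killing at $x_1,\dots,x_{i-1}$. Hence $\det G_C$ is at least one, increases with $C$, and decreases under extra killing.

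\begin{lemma}
\label{lem:exact}
If $B=\emptyset$, then
\begin{equation}
\label{eq:exact}
\E\big[\zeta^{|u|};\text{ no agent is lost}\big]
=\Big[\sum_{C\subset W}\frac{\alpha^{|C|}}{\det\big((1-\theta)G_C+\theta\,\Id\big)}\Big]^{-1}\le\frac1{Z_W},
\end{equation}
with equality for the upper chain.
\end{lemma}

\begin{proof}
Call a finite vector $w$ \emph{closed} if $\mathrm{in}_w=w$, and \emph{good} if in addition $\sigma_x(w(x))=1$ for all $x\in W$. A good vector solves the odometer equation and uses no arrow into a sink. If one exists, $u$ lies below it, so $u$ is finite and no agent is lost. Conversely, if $u$ is finite and no agent is lost, every site ends occupied and $u$ is good.

The probability that $w$ is closed is the coefficient of $\prod_xX_x^{w(x)}$ in $\prod_x(\sum_{x'}P(x,x')X_{x'})^{w(x)}$. MacMahon's master theorem~\cite{MacMahon} therefore states that, for $|a_x|\le\zeta$,
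\[
\sum_w\Prob(w\text{ closed})\prod_xa_x^{w(x)}=1/\det(\Id-\mathrm{diag}(a)P).
\]
By stationarity of the bits,
\begin{equation}
\label{eq:first}
\sum_w\zeta^{|w|}\Prob(w\text{ good})=\pi_1^{|W|}/\det(\Id-\zeta P).
\end{equation}

We now count the good vectors again, writing them as $u+w'$. The event that $u$ is good and equals $w$ depends only on the arrows and bits at each $x$ up to index $w(x)$. Given this event, the remaining arrows are fresh and each chain restarts from $1$. After $j$ more steps it is at $1$ with probability $\pi_1(1+\alpha\theta^j)$, where $0^0=1$. So Eq.~(\ref{eq:first}) also equals $\E[\zeta^{|u|};u\text{ good}]$ times
\[
\pi_1^{|W|}\sum_{w'}\zeta^{|w'|}\Prob(w'\text{ closed})\prod_{x\in W}\big(1+\alpha\theta^{w'(x)}\big)
=\pi_1^{|W|}\sum_{C\subset W}\frac{\alpha^{|C|}}{\det(\Id-\zeta\Theta_CP)} .
\]
Here $\Theta_C$ is diagonal, with entries $\theta$ on $C$ and $1$ elsewhere. Since $\zeta PG=G-\Id$,
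\[
\frac{\det(\Id-\zeta\Theta_CP)}{\det(\Id-\zeta P)}=\det\big((1-\theta)G_C+\theta\,\Id\big).
\]
This proves the identity. Finally $G\ge\Id/2$ as a quadratic form and $-1<\theta\le0$. The last matrix is therefore positive definite and at most $(1-\theta)G_C$, which gives the inequality.
\end{proof}

\subsection{The generating function of the empty sites}

\noindent Add a deterministic configuration $y$ of extra agents, counted as arrivals. Let $H$ be the number of sites of $W$ that end empty, and set
\[
\varphi_y(t)=\E[\zeta^{|u|}t^H],\qquad\varphi(t)=\sup_y\varphi_y(t),\qquad0\le t\le1 .
\]
Let $e_n(x)$ be the probability that a walk from $x$, killed at the sinks, fails to return to $x$ within $n$ steps.

\begin{lemma}
\label{lem:gf}
We have $\varphi(0)\le1/Z_W$ and $\varphi(t')\le e^{K(t'-t)}\varphi(t)$ for $t\le t'$. One may take $K=\alpha|V|$ or, for any $n\ge1$,
\begin{equation}
\label{eq:K}
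K=\alpha\Big[\sum_{x\in V}e_n(x)+n(3\alpha+1-\zeta)|V|+n|B|\Big].
\end{equation}
\end{lemma}

\begin{proof}
First relax $y$ with all bits treated as $1$. If this stage ends, it leaves an occupied set $A\supset W$, and the chains are still stationary from their current indices. If $H=0$, every site of $A$ ends occupied, so no agent leaves $A$ afterwards. Lemma~\ref{lem:exact} on $A$, together with Eq.~(\ref{eq:chain}), gives $\varphi_y(0)\le1/Z_W$.

For $t>0$ we have $\varphi_y'(t)=\sum_{x\in W}\Phi_x$, where $\Phi_x=\E[\zeta^{|u|}t^{H-1};x\text{ ends empty}]$. We shall show that this sum is at most $K\varphi(t)$. Integrating, taking the supremum over $y$ and applying Gronwall's inequality then finishes the proof.

Fix $x\in W$. Let $u_0$ be the odometer when $x$ always keeps one agent, and $u_1$ the odometer when it keeps none. Then $u_0\le u\le u_1$. For $u_i$, let $j_i$ be the number of arrivals at $x$, let $H_i$ be the number of empty sites in $W\setminus\{x\}$, and put $X_i=\zeta^{|u_i|}t^{H_i}$. None of these depends on the bits at $x$.

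If $\sigma_x(j_0)=1$, then $u=u_0$. Moreover $u_1$ for $y$ is the same as $u_0$ for $y$ with one more agent at $x$. Therefore
\begin{equation}
\label{eq:X1}
\pi_1\E X_1\le\varphi(t).
\end{equation}
If $x$ ends empty, then $u=u_1$ and $\sigma_x(j_0)=\sigma_x(j_1)=0$. This gives two bounds,
\begin{equation}
\label{eq:two}
\Phi_x\le\pi_0\E X_1\le\alpha\varphi(t),\qquad
\Phi_x\le\pi_0\E[X_1;j_1=j_0]+\alpha^2\varphi(t).
\end{equation}
In the second we used that two distinct bits both vanish with probability at most $\pi_0\alpha$. The first bound yields $K=\alpha|V|$.

To exploit the second, condition on the relaxation $u_0$, assumed finite, and let $\xi$ be the resulting configuration. We reach $u_1$ by sending out the agent at $x$ and relaxing, with $x$ passing on every agent it receives. The state of each chain in $W\setminus\{x\}$ is the occupation number of its site, so the law of this continuation depends only on $\xi$.

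Say that the agent makes a \emph{null loop} if it returns to $x$ within $n$ steps, meeting only occupied sites and only new bits equal to $1$. A null loop restores the starting situation and implies $j_1>j_0$. Put $\mu=\E[\zeta^{\text{length}};\text{null loop}\mid\xi]$. By the Markov property, null loops contribute a fraction $\mu$ of the conditional mean of $X_1$. Hence
\[
\E[X_1;j_1=j_0]\le\E[(1-\mu)X_1].
\]
With $Q=P+\dots+P^n$, a union bound gives
\[
1-\mu\le e_n(x)+n(\alpha+1-\zeta)+\sum_{x':\,\xi(x')=0}Q(x,x').
\]

An empty site of $\xi$ lies in $B$ or in $W\setminus\{x\}$. Passing from $u_0$ to $u_1$ adds at most one agent to $W\setminus\{x\}$, so $H_1\ge H_0-1$ and $X_1\le X_0/t$. For $x'\in W\setminus\{x\}$ it follows that
\[
\pi_1\E[X_1;\xi(x')=0]\le t^{-1}\E[X_0;\xi(x')=0,\ \sigma_x(j_0)=1]\le\Phi_{x'}\le\alpha\varphi(t).
\]
Since $\sum_{x'}Q(x,x')\le n$, Eqs.~(\ref{eq:X1}) and (\ref{eq:two}) now give
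\[
\Phi_x\le\alpha\varphi(t)\Big[e_n(x)+n(2\alpha+1-\zeta)+\alpha+\sum_{x'\in B}Q(x,x')\Big].
\]
Summing over $x$ and using the symmetry of $Q$ yields Eq.~(\ref{eq:K}).
\end{proof}

\subsection{Estimates on the partition function}

\noindent Write $Z^o_W(z)$ for the sum (\ref{eq:Z}) restricted to $C\subset W$. If $o$ is a sink, Eq.~(\ref{eq:chain}) gives $Z_W\ge Z_W^o(z)$. If there are no sinks, then $\det G_C\le\det G_{C\cup\{o\}}\le\det G^o_C/(1-\zeta)$ for $C\not\ni o$, so
\begin{equation}
\label{eq:closed}
Z_W\ge(1-\zeta)Z^o_W(z).
\end{equation}

On a ring, a set $C$ of $k$ points together with $o$ leaves gaps $n_0,\dots,n_k$. Inserting a point that splits a gap into $n'$ and $n''$ contributes a factor $2n'n''/(n'+n'')$ to Eq.~(\ref{eq:chain}). Hence
\begin{equation}
\label{eq:ring}
Z(z)=\sum_{k\ge0}\Big(\frac z2\Big)^k\sum_{n_0+\dots+n_k=N}\frac{N}{n_0\cdots n_k}.
\end{equation}
Let $\Sigma_N=\sum_{j\le N}1/j$. Replacing the numerator by $\sum_in_i$ shows that
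\begin{equation}
\label{eq:ringup}
Z(z)\le\sum_{k\ge0}(k+1)(z\Sigma_N/2)^k=(1-z\Sigma_N/2)^{-2}\qquad\text{if }z\Sigma_N<2 .
\end{equation}

\begin{lemma}
\label{lem:Z}
Let $W$ be any subset of the torus with $|W|\ge\rho N$. The following hold for large $L$.

(a) If $d\ge2$ and $\ell\ge3$, then
\[
N^{-1}\ln Z^o_W(z)\ge(\rho-\ell^{-d})\ln(1+z/\Gamma_\ell)-\ell^{-d}\ln(4d\ell),
\]
where, as $\ell\to\infty$, $\Gamma_\ell\sim(2/\pi)\ln\ell$ for $d=2$ and $\Gamma_\ell\to G_d$ for $d\ge3$.

(b) If $d=1$ and $z\le1/2$, put $\ell=\lceil e^{2/z+2}\rceil$, $n=\lceil c_1/z^2\rceil$ and $b=2n\ell+1$, with $c_1$ a large absolute constant. If $1-\rho\le1/(10(n+1))$, then $\ln Z^o_W(z)\ge N/b$.
\end{lemma}

\begin{proof}
A diagonal Green function is $2d$ times an effective resistance, so it is at most $2d$ times the distance to the killing set.

(a) Cut the torus into a grid of boxes with sides in $[\ell,2\ell)$. Let $S\ni o$ consist of the lowest corner of each box, so that $|S|\le N\ell^{-d}$. Order $S$ so that each point after $o$ is within distance $2\ell$ of an earlier one. For $C\subset W\setminus S$, Eq.~(\ref{eq:chain}) gives
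\[
\det G^o_C\le\det G^o_{C\cup S\setminus\{o\}}\le(4d\ell)^{|S|}\prod_{x\in C}G^S(x,x),
\]
where $G^S$ is killed on $S$. The effective resistance between two points of one box is $O(\ln\ell)$. Hence every $f$ vanishing on $S$ satisfies $\langle f,f\rangle\le n\langle f,(\Id-P)f\rangle$, with $n$ an even integer of order $\ell^d\ln\ell$. The eigenvalues of the killed kernel are thus at most $1-1/n$, and its spectral decomposition gives
\[
G^S(x,x)\le\sum_{k<n}P^k(x,x)+nP^n(x,x)=:\Gamma_\ell .
\]
For large $L$ these are the return probabilities of $\Zd$, which gives the stated asymptotics of $\Gamma_\ell$. Summing over $C$ proves (a).

(b) Cut $m=\lfloor N/b\rfloor$ consecutive blocks of $b$ sites from the ring, starting at $o$, and let $S$ consist of their first sites. Call a block \emph{dense} if at most $n\ell/(2(n+1))$ of its other $2n\ell$ sites lie outside $W$. At most $N/(5n\ell)\le m/2$ blocks fail to be dense.

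In a dense block choose $x_0$ uniformly among the first $n\ell$ of these sites. Continue with $x_1<\dots<x_n$, using independent increments $j_i\in\{1,\dots,\ell\}$ of law $1/(j\Sigma_\ell)$. By a union bound, all $n+1$ points lie in $W$ with probability at least $1/2$. Since $z\Sigma_\ell/2\ge1+z$, there is an $x_0$ for which the sum of $\prod_iz/(2j_i)$ over such sequences in $W$ is at least $(1+z)^n/2$.

Take for $C$ one sequence from each dense block, and bound $\det G^o_C$ by adjoining $S$ as before. This gives
\[
Z^o_W(z)\ge(2b)^{-m}\big[z(1+z)^n/(4b)\big]^{\#\{\text{dense blocks}\}}.
\]
We have $\ln b\le2/z+\ln n+O(1)$, so for large $c_1$ the bracket is at least $e^4(2b)^2$. Thus $Z^o_W(z)\ge e^{2m}\ge e^{N/b}$.
\end{proof}

We record two consequences for model B with $d\ge2$, as $p\to1$. If $\rho\to1$, choosing $\ell^d$ of order $q^{-1}\ln^3(1/q)$ in (a) gives
\begin{equation}
\label{eq:ZF}
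\ln Z^o_W(z_\pm)\ge(1-o(1))FN .
\end{equation}
Next take $n=\lceil q^{-1}\ln^{-2}(1/q)\rceil$ in Eq.~(\ref{eq:K}). At distance more than $n$ from the sinks, $e_n(x)\sim\pi/\ln n$ for $d=2$ and $e_n(x)\to1/G_d$ for $d\ge3$. Suppose that $|B|\le FN$, and that as $L\to\infty$ we have $\zeta\to1$ and a vanishing fraction of sinks. Then, for either chain,
\begin{equation}
\label{eq:KF}
K\le(1+o(1))FN .
\end{equation}

\subsection{The time to reach the absorbing state}

\noindent Make $o$ the only sink, place one agent on every other site, and relax the upper network. Let $\Pi$ be the law of the resulting number $H$ of empty sites. By Lemma~\ref{lem:exact}, $\Pi(H=0)=1/Z(z_+)$.

\begin{lemma}
\label{lem:rounds}
On a connected regular graph without sinks, from any configuration of $N-k$ agents with $k\ge0$, the crowd dynamics satisfies $\E M\le c_0(1+z_+)N^3/\Pi(H\le k)$.
\end{lemma}

\begin{proof}
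We construct a vector $w$ satisfying (ii) for the upper network. The site $o$ absorbs all arrivals and may send out agents at will, even if its balance becomes negative. We proceed in rounds.

In a round, first treat all bits as $1$ and move each surplus agent until it finds an empty site or $o$. Then let $o$ send out agents one at a time, each walking until it finds an empty site or returns to $o$. Stop when every site, including $o$, has received an agent in this round. All sites other than $o$ are now occupied, and no current bit has been consulted. Finally relax these sites with their true bits.

The round leaves $H$ empty sites other than $o$, with law $\Pi$ and independently of the past. The balance at $o$ is $H+1-k$. If $H\le k$ and the current bit at $o$ is $1$, the accumulated numbers of departures satisfy (ii). Each round has this outcome with conditional probability $\Pi(H\le k)/(1+z_+)$.

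On a connected regular graph the mean cover time, and hence every mean hitting time, is $O(N^2)$~\cite{KLNS}. The first and last parts of a round each involve at most $N$ walks, stopped no later than at $o$. In the middle part at most $N-1$ sites get filled, and between two fillings the paths join into a single walk from $o$. A round therefore takes $O(N^3)$ jumps in conditional mean. Summing over rounds and using Lemma~\ref{lem:comp} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unit}]
The upper bound is Lemma~\ref{lem:rounds} with $k=0$, combined with Eq.~(\ref{eq:MT}).

For the lower bound, fix a site $x_1$. Choose $x_2$ so that, with probability at least $1/N$, it is the last site discovered by a walk from $x_1$. Start with two agents at $x_1$, none at $x_2$ and one elsewhere. Relax the lower network, first treating all bits as $1$. With probability at least $1/N$, every site other than $x_2$ then has count at least two. On this event, raise the bits at $x_2$ to $1$. The continuation is then in the setting of Sec.~\ref{sec:exact}, with $W=V\setminus\{x_2\}$.

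Write $Z=Z(z_-)$. By Eq.~(\ref{eq:chain}), $Z\le(1+z_-)Z^o_W(z_-)\le2Z^o_W(z_-)$. Lemma~\ref{lem:exact} and Eq.~(\ref{eq:closed}) give $\E\zeta^{|u|}\le2/((1-\zeta)Z)$ for the continuation. If $Z>4$, take $1-\zeta=4/Z$. From $1-\zeta^{|u|}\le(1-\zeta)|u|$ we get $\E|u|\ge Z/8$. Hence $\E M\ge Z/(8N)$, and Eq.~(\ref{eq:MT}) gives the bound. If $Z\le4$ the bound is trivial.

On the ring, $2/z_\pm=4/q+O(1)$. For $a<4$, Eq.~(\ref{eq:ringup}) shows that $Z(z_+)$ is bounded. Let $a>4$, and let $z$ be either of $z_\pm$. Put $\ell=\lceil e^{2/z+2}\rceil=N^{4/a+o(1)}$. Keeping in Eq.~(\ref{eq:ring}) only $k=\lfloor N/\ell\rfloor-1$ and $n_0,\dots,n_{k-1}\le\ell$ gives $Z(z)\ge(1+z)^k$. In the other direction, put $f=e^{3-2/z}$, so that $\sum_je^{-fj}/j\le2/z-2$. Inserting the factor $e^{fN}\prod_ie^{-fn_i}=1$ and dropping the constraint on the gaps gives $Z(z)\le2z^{-2}Ne^{fN}$. Both bounds have logarithm $N^{1-4/a+o(1)}$.
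\end{proof}

\subsection{The frozen phase}

\noindent Let $I$ be a cube. Let $G^I$ be the Green function of the walk killed on leaving $I$, and put
\[
\mathcal Z_I=\sum_{C\subset I}\frac{z_+^{|C|}}{\det G^I_C},\qquad
\kappa_I=\frac1{|I|}\sum_{j=1}^{|I|}\Big(1-\frac1{\mathcal Z_I}\Big)^j\le\frac{\mathcal Z_I-1}{|I|}.
\]
From now on $\Lambda$ is the box $\{1,\dots,L-1\}^d$. We view it as the torus with the coordinate hyperplanes through $o$ turned into sinks.

\begin{lemma}
\label{lem:frozen}
Every positive density $g<1-\kappa_I$ is frozen.
\end{lemma}

\begin{proof}
Consider the upper network on a finite region with sinks that contains $I$. Relax it with the bits in $I$ treated as $1$, and call this a \emph{weak relaxation}. We claim that if $I$ is then full, the conditional mean number of sites of $I$ that end empty is at most $\kappa_I|I|$.

To see this, relax $I$ with its true bits, always moving an agent from a doubly occupied site first. Stop as soon as an agent leaves $I$. Then perform another weak relaxation, and repeat. Each exit increases the number of empty sites of $I$ by one, and weak relaxations never increase it. An attempt without an exit ends the whole relaxation.

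At the start of an attempt, each site of $I$ is either empty or holds one agent, whose bit is unread or known to be $1$. Filling the empty sites and resampling the known bits can only increase the odometer. By Lemma~\ref{lem:exact}, each attempt therefore has no exit with conditional probability at least $1/\mathcal Z_I$. So at least $j$ sites end empty with probability at most $(1-1/\mathcal Z_I)^j$, which proves the claim.

On the torus, apply the claim to all translates of $I$ that avoid $o$. The mean of $H$ under $\Pi$ is then at most $\kappa_IN+O(1)$. By Markov's inequality $\Pi(H\le(1-g)N)$ stays bounded away from zero, and Lemma~\ref{lem:rounds} gives $\E T=O(N^3)$.

Now relax a Poisson configuration in $\Lambda$. On average at least $(1-g)|\Lambda|$ sites end empty. Fix $R$. For large $L$, the claim shows that some translate of $I$, at distance more than $R$ from the sinks, is not full after its first weak relaxation with probability at least $(1-g-\kappa_I)/2$. With conditional probability at least $(1-r_+)^{|I|}$, the current bits of all its occupied sites equal $1$. The relaxation is then over, and some site of this translate has never received an agent.

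By (iii) the same lower bound holds for the network on the $R$-neighborhood of $I$ and, letting $R\to\infty$, on $\Zd$. If some site is never visited, all odometers are finite. Lemma~\ref{lem:comp} and the zero-one law complete the proof.
\end{proof}

We can now prove the lower bounds on $g_-$ in Theorem~\ref{th:boundary}. For a single site $\kappa_I=r_+$, so $g_-\ge1-r_+>0$ for every admissible rule.

For model B with $d\ge2$, take $I$ of side $\ell$, with $\ell^d$ of order $q^{-1}\ln^{-2}(1/q)$. All determinants are at least one, so for small $q$
\[
\mathcal Z_I-1\le z_+\sum_{x\in I}\frac1{G^I(x,x)}+(z_+|I|)^2 .
\]
At distance at least $\ell/\ln^2(1/q)$ from the boundary, $G^I(x,x)\ge(1-o(1))q/(2F)$. The remaining sites form a fraction $O(\ln^{-2}(1/q))$ of $I$. Hence $1-g_-\le(1+o(1))F$.

For $d=1$, take an interval of $\ell-1$ sites, with $\ell=\lfloor e^{2/z_+-3}\rfloor$. Then $\mathcal Z_I$ is the partition function of a ring of $\ell$ sites, and Eq.~(\ref{eq:ringup}) gives $\mathcal Z_I\le z_+^{-2}$. Hence $1-g_-=O(q^{-2}e^{-4/q})$.

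\subsection{The active phase}

\noindent We need two preliminary facts. The first is a version of the criterion of Rolla and Tournier~\cite{RT}.

\begin{lemma}
\label{lem:exit}
Consider a network whose bit sequences are independent and identically distributed over the sites, with Poisson initial configuration. If the mean number of agents lost from $\Lambda$ is not $o(N)$, then the odometer $u$ on $\Zd$ is almost surely infinite.
\end{lemma}

\begin{proof}
The loss is at most the sum of the odometer $u_\Lambda(x)$ over the $O(L^{d-1})$ sites adjacent to the sinks. We have $u_\Lambda\le u$. Also $u_\Lambda\le\bar u$, where $\bar u$ is the odometer in $\Lambda$ with all bits zero and counts the visits of independent walks. For $x$ adjacent to a sink, $\bar u(x)$ is compound Poisson. Its mean is $g$ times the mean exit time from $x$, so it is at most $gdL$. Its variance is at most $2G(x,x)\le4d$ times its mean. By the Cauchy--Schwarz inequality, for every $R$,
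\[
\E u_\Lambda(x)\le R+O(L)\,\Prob(u(0)>R)^{1/2}.
\]
If $u(0)$ were almost surely finite, the mean loss would thus be $o(N)$. The zero-one law concludes the proof.
\end{proof}

The lower network has random bits only from count two onward, so we must show that most sites reach this count. Define
\[
\omega(h)=\inf_{R\ge1}\big[(2R+1)^de^{(2R+1)^d}h+e^{-R/(4d)}\big],
\]
where $R$ is an integer. Then $\omega(h)\to0$ as $h\to0$. For $d=1$, taking $R\simeq\frac14\ln(1/h)$ gives $\omega(h)=O(h^{1/16})$.

\begin{lemma}
\label{lem:W}
Let $0<h\le1/2$ and $1-h<g\le1$. Relax the initial configuration, on the torus or in $\Lambda$, with all bits treated as $1$. With probability tending to one, the set $W$ of sites with count at least two satisfies $|W|\ge(1-2\omega(h))N$.
\end{lemma}

\begin{proof}
We first show that on $\Zd$, at Poisson density $1-h$, the origin has count at most one with probability at most $\omega(h)$. By Lemma~\ref{lem:exit} we may assume that the mean loss from $\Lambda$ is $o(N)$. The mean number of sites of $\Lambda$ that end empty is then $(h+o(1))N$.

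Let $D\subset\Lambda$ be the cube of radius $R$ around $x$, and relax first the agents that start outside $D$. This stage is independent of the event that $D$ starts empty, which has probability at least $e^{-|D|}$. Hence it fails to fill $D$ with probability at most $e^{|D|}\sum_{x'\in D}\Prob(x'\text{ ends empty})$.

If it does fill $D$, the agents starting in $D$ walk freely until they leave $D$. Let $\tau\ge(R+1)^2$ be the mean exit time from $x$. The number of these agents that visit $x$ is Poisson, with mean $(1-h)\tau/G^D(x,x)\ge R/(4d)$. One such visit makes the count of $x$ at least two. Averaging over $x$, letting $L\to\infty$ and using (iii) proves the assertion.

For large $R'$, the count of $x$ in the network restricted to the cube of radius $R'$ around $x$ is therefore at least two with probability above $1-\frac32\omega(h)$. These events have a finite range of dependence. Both of our initial configurations dominate a Poisson configuration of density $1-h$ with probability tending to one. The lemma follows from (iii) and the law of large numbers.
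\end{proof}

Condition on the stage described in Lemma~\ref{lem:W}, and raise to $1$ all bits of the lower network outside $W$. This can only decrease the odometer, and it puts us in the setting of Sec.~\ref{sec:exact}. At least $|B|$ sites end empty. So for $0<t\le1$, Lemma~\ref{lem:gf} gives
\begin{equation}
\label{eq:main}
\E\big[\zeta^{|u|};\text{ at most }hN\text{ sites end empty}\big]\le t^{-hN}e^{Kt}/Z_W,
\end{equation}
where $K$ may be computed assuming $|B|\le hN$. Suppose that, for large $L$ and all $W$ with $|W|\ge(1-2\omega(h))N$,
\begin{equation}
\label{eq:crit}
\ln Z^o_W(z_-)-Kt+hN\ln t\ge cN,\qquad c>0.
\end{equation}
We claim that every $g\in(1-h,1)$ is then active.

In $\Lambda$ take $\zeta=1$. By Eq.~(\ref{eq:main}), with probability tending to one more than $hN$ sites end empty, so at least $(g+h-1-o(1))N$ agents are lost. Lemmas~\ref{lem:exit} and~\ref{lem:comp} give infinite activity on $\Zd$.

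On the torus, a finite relaxation leaves $N-\lfloor gN\rfloor\le hN$ empty sites. Take $0<c'<c$ and $1-\zeta=e^{-c'N}$, so that $\zeta^{|u|}\ge1/4$ whenever $|u|\le e^{c'N}$. By Eqs.~(\ref{eq:closed}) and~(\ref{eq:main}), this event has conditional probability at most $4e^{(c'-c)N}$. Lemma~\ref{lem:comp} and Eq.~(\ref{eq:MT}) now give
\begin{equation}
\label{eq:Tlow}
\Prob(\ln T\ge c'N)\to1\qquad\text{for all }c'<c\text{ and }1-h<g\le1 .
\end{equation}
This proves the claim.

\begin{proof}[End of the proof of Theorem~\ref{th:boundary}]
Fix an admissible rule. For all small $h$, Lemma~\ref{lem:Z} gives $\ln Z^o_W(z_-)\ge c_2N$, with $c_2\in(0,1)$ independent of $h$. For $d\ge2$ this follows by taking $\ell$ large. With $K=\beta N$ and $t=c_2/2$, condition (\ref{eq:crit}) holds for small $h$. Hence $g_+<1$.

For model B with $d\ge2$, fix $t\in(0,1)$ and put $h=tF$. By Eqs.~(\ref{eq:ZF}) and~(\ref{eq:KF}), condition (\ref{eq:crit}) holds with
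\begin{equation}
\label{eq:rate}
c=(1-t+t\ln t-o(1))F,
\end{equation}
which is positive for $p$ near $1$. Since $t$ is arbitrary, $1-g_+\ge(1-o(1))F$.

For $d=1$, take $n$ and $b$ from Lemma~\ref{lem:Z}(b) with $z=z_-$. Put $K=\beta N$, $t=1/(2b)$ and $h=1/(4b\ln(2b))$. Then $\ln h=-4/q+O(\ln(1/q))$, so $2\omega(h)\le1/(10(n+1))$ for small $q$. Condition (\ref{eq:crit}) holds with $c=1/(4b)$, and $1-g_+\ge h$. These bounds match those found for $g_-$.
\end{proof}

\subsection{The lifetime of the active state}

\begin{proof}[Proof of Theorem~\ref{th:life}]
The lower bound on $T$ follows from Eqs.~(\ref{eq:Tlow}) and~(\ref{eq:rate}), with $t$ slightly larger than $s$.

For the upper bound, apply Lemma~\ref{lem:gf} to the upper chain on the torus. Take $o$ as the only sink, $W=V$ and $\zeta=1$. Extra agents can first be walked to the sink without consulting any bit. Thus $\varphi_y$ does not depend on $y$, and $\varphi$ is the generating function of $\Pi$. Since $\varphi(1)=1$, the lemma gives
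\[
e^{-K(1-t)}\le\varphi(t)\le e^{Kt}/Z(z_+).
\]
By Eqs.~(\ref{eq:ZF}) and~(\ref{eq:KF}),
\begin{equation}
\label{eq:poisson}
\ln\varphi(t)=-(1-t+o(1))FN,\qquad0\le t\le1 .
\end{equation}

We claim that $\ln\Pi(H\le sFN)\ge-(1-s+s\ln s+\delta/2)FN$ for $p$ near $1$ and large $L$. For $s=0$ this is Eq.~(\ref{eq:poisson}) at $t=0$. Otherwise fix $0<\gamma<t$ with $t+\gamma<s$, and tilt $\Pi$ by the factor $t^H/\varphi(t)$. Under the tilted law the mean of $(t'/t)^H$ is $\exp[(t'-t+o(1))FN]$. Markov's inequality with $t'=t\pm\gamma$ shows that $|H-tFN|\le\gamma FN$ with tilted probability at least $1/2$. Undoing the tilt,
\[
\Pi(H\le sFN)\ge\tfrac12\,t^{-(t-\gamma)FN}\varphi(t).
\]
Taking $t$ close to $s$ and $\gamma$ small proves the claim. Lemma~\ref{lem:rounds}, Eq.~(\ref{eq:MT}) and Markov's inequality now give the upper bound on $T$.
\end{proof}

\section{Summary and discussions}
\label{sec:sum}

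\noindent When two agents share a site and at least one of them leaves, both leave with probability about $q/2$. We have shown that for small $q$ this probability acts as the fugacity of a pinned Gaussian field. At unit density, the partition function of the field controls the time to reach the optimal allocation. On lattices, as $p\to1$, its free energy fixes the width of the active phase below $g=1$ (Table~\ref{tab}) and, for $d\ge2$, the lifetime of the active state. Since $G_d\to1$ as $d\to\infty$, the slope of the phase boundary at $p=1$ tends to the mean field value of Ref.~\cite{Ghosh}.

\begin{table}[h]
\begin{tabular}{|l|c|c|c|c|}
\hline
 & mean field~\cite{Ghosh} & $d\ge3$ & $d=2$ & $d=1$\\ \hline
$1-g_c$ & $q/2$ & $q/(2G_d)$ & $\pi q/(2\ln(1/q))$ & $q^{O(1)}e^{-4/q}$\\ \hline
\end{tabular}
\caption{Leading behavior of the phase boundary of model B as $q=1-p\to0$. The lattice entries hold for both $g_-$ and $g_+$.}
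\label{tab}
\end{table}

The faster-is-slower effect takes a strong form on the ring at unit density. Lowering $q$ through $4/\ln N$ reduces the worst-case mean absorption time from stretched exponential to polynomial. This time diverges again as $q\to0$, since a single crowded pair waits of order $1/q$ steps. The exponentially narrow active phase and the logarithmic drift of the crossover offer an explanation of why simulations on the chain suggested a transition at $p\simeq0.43$.

Several questions remain open. We have not proved that $g_-=g_+$ at fixed $p$, and Theorem~\ref{th:life} gives the rate only to leading order in $1-p$. The lower network degenerates at $p=0$, so that case is not covered. Finally, the comparison does not resolve the immediate neighborhood of the transition, and gives no information on the critical exponents.

\end{document}
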